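# A Short Proof of the Fixed-Point Property of the Extended Ozarow–Leung Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns the extended Ozarow–Leung scheme of [Murin, Kaspi and Dabora, 2015] for the two-user Gaussian broadcast channel with noiseless feedback, in which each receiver estimates its error from its last two channel outputs. We give a short proof that the scheme has a fixed point, for any noise correlation and any positive power, noise variances and tradeoff parameter. Like the original argument, the proof uses Brouwer's theorem, but it needs none of the explicit correlation recursions. Covariance matrices supply the convex set, and the error correlation has to be examined only when the previous errors are uncorrelated. At the resulting fixed point the error correlation is nonzero and alternates in sign.

## I. Introduction

We consider linear coding for the two-user Gaussian broadcast channel with noiseless causal feedback (GBCF). Ozarow and Leung (OL) [1] adapted to this channel the error-refinement method of Schalkwijk and Kailath [2]. Their transmitter repeatedly sends a combination of the two receivers' estimation errors, and each receiver corrects its estimate using its latest output. The rates are read off a steady state in which the correlation coefficient of the errors keeps its magnitude and alternates in sign. Since this state is a single number, its existence follows from the intermediate value theorem. The work [3] treated more than two users, and [4], [5] obtained higher rates by control-theoretic methods.

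Murin, Kaspi and Dabora [6] introduced the *extended OL (EOL) scheme*, whose receivers use their two latest outputs. Its state consists of three numbers, and the main result of [6], Theorem 2 there, asserts that this state has a fixed point. The argument in [6] first derives closed-form recursions for the three numbers [6, Thm. 1]. It then freezes a sign in these recursions, applies Brouwer's theorem on a box, and finally argues that the sign can be restored. The EOL scheme has since served as a benchmark for learned feedback codes [7], [8], which refer to [6] for its analysis. We know of no other proof of the fixed-point property.

***Main Contributions:*** We prove [6, Thm. 2] in full generality without deriving the recursions. We regard the state as a covariance matrix. Such matrices form a compact convex set, and one use of the channel produces another such matrix, so no formula has to be bounded. The only thing left to check is that uncorrelated errors become negatively correlated. This approach also closes two gaps in the original argument, which are described in Section IV-A.

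The use of Brouwer's theorem for this problem is due to [6]. Our check at zero correlation is the counterpart of the endpoint check in [1]. The damping used in the last step is a standard device for maps that point inward at the boundary, cf. [9].

Section II recalls the model and the scheme, and Section III contains the complete proof. Section IV compares it with [6] and gives two examples.

***Notations:*** Expectation is written $\mathbb E\{\cdot\}$, and $\mathfrak R$ is the real line. We put $\operatorname{sgn}(x)=1$ for $x\ge0$ and $\operatorname{sgn}(x)=-1$ otherwise. Throughout, $i\in\{1,2\}$ is a user and $j=3-i$ is the other user.

## II. Problem Definition and Previous Results

### A. Problem Definition

A transmitter with average power $P>0$ holds one message for each of two receivers. At time $k$ it sends a real symbol $X_k$, which may depend on the messages and on all earlier outputs. Receiver $i$ observes
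$$Y_{i,k}=X_k+Z_{i,k}.$$
The noise pairs $(Z_{1,k},Z_{2,k})$ are zero-mean Gaussian, i.i.d. over time, and independent of the messages. Their variances are $\sigma_i^2>0$ and their correlation coefficient is $\rho_z\in[-1,1]$. We write
$$\pi_i\triangleq P+\sigma_i^2,\qquad \kappa\triangleq P+\rho_z\sigma_1\sigma_2 .$$

### B. A Short Review of the EOL Scheme

***Setup:*** Message $i$ is represented by a point $\Theta_i\in[-\frac12,\frac12]$. Let $\epsilon_{i,k}$ be the error in receiver $i$'s estimate of $\Theta_i$ at time $k$. Let $\alpha_{i,k}$ be its variance, and let $\rho_k$ be the correlation coefficient of $\epsilon_{1,k}$ and $\epsilon_{2,k}$.

***Initialization:*** The first two channel uses carry $\sqrt{12P}\,\Theta_1$ and $\sqrt{12P}\,\Theta_2$, and leave the errors $\epsilon_{i,2}=Z_{i,i}/\sqrt{12P}$. Any other initialization that leaves zero-mean, jointly Gaussian errors of positive variance would serve equally well below.

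***Encoding:*** Fix a tradeoff parameter $g>0$, and for $r\in[0,1]$ let
$$b_1(r)\triangleq\sqrt{\frac{P}{1+g^2+2gr}},\qquad b_2(r)\triangleq g\,b_1(r).$$
For $k\ge2$, define the normalized errors $U_{1,k}\triangleq\epsilon_{1,k}/\sqrt{\alpha_{1,k}}$ and $U_{2,k}\triangleq\operatorname{sgn}(\rho_k)\,\epsilon_{2,k}/\sqrt{\alpha_{2,k}}$. The next symbol, which has power $P$, is
$$X_{k+1}=b_1(|\rho_k|)\,U_{1,k}+b_2(|\rho_k|)\,U_{2,k}.\tag{1}$$

***Decoding:*** Each receiver subtracts the minimum mean square error estimate of its error:
$$\epsilon_{i,k}=\epsilon_{i,k-1}-\mathbb E\{\epsilon_{i,k-1}\mid Y_{i,k},Y_{i,k-1}\},\qquad k\ge4.\tag{2}$$
At $k=3$ it conditions on $Y_{i,3}$ alone. For $k\ge3$ let $\lambda_{i,k}\triangleq\mathbb E\{Y_{i,k+1}Y_{i,k}\}$. The state studied in [6] is the triple $(|\rho_k|,\lambda_{1,k},\lambda_{2,k})$.

## III. A New Proof of the Fixed-Point Property

For $k\ge3$ the input has power $P$, and $\epsilon_{i,k}$ is uncorrelated with $Y_{i,k}$. Hence the zero-mean Gaussian vector $(U_{1,k},U_{2,k},Y_{1,k},Y_{2,k})$ has a covariance matrix of the form
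$$\mathsf Q(\mathbf v)=\begin{bmatrix}1&r&0&\mu_2\\ r&1&\mu_1&0\\ 0&\mu_1&\pi_1&\kappa\\ \mu_2&0&\kappa&\pi_2\end{bmatrix},\qquad \mathbf v=(r,\mu_1,\mu_2).$$
By (1),
$$|\rho_k|=r,\qquad \lambda_{i,k}=b_j(r)\,\mu_i,\tag{3}$$
so $\mathbf v$ and the state determine each other. Let $\mathcal B$ be the set of $\mathbf v\in\mathfrak R^3$ for which $\mathsf Q(\mathbf v)$ is positive semidefinite, and let $\mathcal A\triangleq\{\mathbf v\in\mathcal B: r\ge0\}$. Both sets contain $\mathbf 0$. They are convex and compact because $\mathsf Q$ is affine in $\mathbf v$ and has a fixed diagonal.

The following is [6, Thm. 2], with the added conclusions that the fixed point is a valid covariance and that the sign of $\rho_k$ alternates.

**Theorem 1.** *Let $P,\sigma_1,\sigma_2,g>0$ and $|\rho_z|\le1$. There is a triple $(\rho,\lambda_1,\lambda_2)\in(0,1]\times\mathfrak R^2$, corresponding through (3) to a point of $\mathcal A$, with the following property. If in the EOL scheme (1)–(2) we have $|\rho_{k-1}|=\rho$ and $\lambda_{i,k-1}=\lambda_i$ for $i=1,2$, then $\rho_k=-\rho_{k-1}$ and $\lambda_{i,k}=\lambda_i$ for $i=1,2$.*

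*Proof.* We describe one channel use as a map $\nu:\mathcal A\to\mathcal B$, check its sign at $r=0$, and apply Brouwer's theorem.

***One channel use:*** Given $\mathbf v\in\mathcal A$, let $(U_1,U_2,W_1,W_2)$ be zero-mean Gaussian with covariance $\mathsf Q(\mathbf v)$. Here $W_i$ stands for the previous output. Let $(Z_1,Z_2)$ be an independent noise pair, write $b_i=b_i(r)$, and put $Y_i=b_1U_1+b_2U_2+Z_i$. The part of $Y_i$ orthogonal to $W_i$ is $I_i\triangleq Y_i-a_iW_i$, where $a_i\triangleq b_j\mu_i/\pi_i$. It satisfies
$$c_i\triangleq\mathbb E\{U_iI_i\}=b_i+b_jr>0,\qquad d_i\triangleq\mathbb E\{I_i^2\}=\pi_i(1-a_i^2)\ge\sigma_i^2 .$$
In particular $|a_i|<1$. Since $W_i$ is uncorrelated with both $U_i$ and $I_i$, the new error is
$$\Delta_i\triangleq U_i-\mathbb E\{U_i\mid Y_i,W_i\}=U_i-\frac{c_i}{d_i}I_i.\tag{4}$$
It is uncorrelated with $Y_i$. Its standard deviation $\beta_i$ is positive, because the independent noise $Z_i$ enters (4) with a nonzero coefficient. Therefore
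$$\left(\Delta_1/\beta_1,\;-\Delta_2/\beta_2,\;Y_1,\;Y_2\right)\tag{5}$$
has covariance $\mathsf Q(\nu(\mathbf v))$ for some $\nu(\mathbf v)=(r',\mu_1',\mu_2')\in\mathcal B$. No denominator above vanishes on $\mathcal A$, so $\nu$ is continuous.

Suppose the state at time $k-1$ is $\mathbf v$. Then $\rho_k=-\operatorname{sgn}(\rho_{k-1})\,r'$. If $r'>0$, the correlation changes sign, so the minus sign in (5) is exactly the one the encoder applies, and the state at time $k$ is $\nu(\mathbf v)$. It thus suffices to find a fixed point of $\nu$ with $r>0$.

***If $r=0$ then $r'>0$:*** In this case $U_1,U_2$ are orthonormal and $c_i=b_i$. Put $t_i\triangleq1-\mu_i^2/\pi_i$. The variables $W_1-\mu_1U_2$ and $W_2-\mu_2U_1$ have variances $\pi_1t_1$ and $\pi_2t_2$, and covariance $\kappa$. Hence $t_i\in[0,1]$ and, by the Cauchy–Schwarz inequality, $\kappa^2\le\pi_1\pi_2t_1t_2$.

With $m_i\triangleq a_i^2\pi_i=\pi_i-d_i$, the definition of $I_i$ gives
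$$\mathbb E\{U_jI_i\}=b_jt_i,\qquad \mathbb E\{I_1I_2\}=(1+a_1a_2)\kappa-m_1-m_2.\tag{6}$$
So by (4),
$$\mathbb E\{\Delta_1\Delta_2\}=\frac{b_1b_2}{d_1d_2}\big[(1+a_1a_2)\kappa-s\big],$$
where
$$s\triangleq(m_1+d_1t_2)+(m_2+d_2t_1)\ \ge\ \pi_1t_2+\pi_2t_1\ \ge\ 2\sqrt{\pi_1\pi_2t_1t_2}\ \ge\ 2|\kappa| .$$
Also $s>0$, since $m_1=0$ forces $t_1=1$. As $0<1+a_1a_2<2$, the bracket is negative, that is, $r'>0$.

***Fixed point of $\nu$:*** By the previous step, the continuous function $\tau\triangleq\max\{r,r'\}$ is positive on all of $\mathcal A$. Define
$$h(\mathbf v)\triangleq\frac{\mathbf v+\tau\,\nu(\mathbf v)}{1+\tau}.$$
By convexity $h(\mathbf v)\in\mathcal B$. Its first coordinate is nonnegative: this is clear if $r'\ge0$, and otherwise $\tau=r$ and $r+\tau r'=r(1+r')\ge0$. So $h$ maps $\mathcal A$ continuously into itself.

Brouwer's theorem [10] says that every continuous self-map of a nonempty compact convex subset of $\mathfrak R^n$ has a fixed point. At a fixed point of $h$ we have $\nu(\mathbf v)=\mathbf v$, because $\tau>0$. Consequently $r=r'=\tau>0$, as required. ∎

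At the fixed point, every channel use multiplies $\alpha_{i,k}$ by the same factor $\beta_i^2=1-c_i^2/d_i\in(0,1)$. Since $d_i=(\pi_i^2-\lambda_i^2)/\pi_i$, the corresponding exponent is
$$-\log_2\beta_i=\frac12\log_2\frac{\pi_i^2-\lambda_i^2}{\pi_i^2-\lambda_i^2-\pi_ic_i^2},\qquad c_i^2=P-b_j^2(1-\rho^2).\tag{7}$$
This is the rate expression in [6, Eq. (12)], which is therefore finite and positive.

*Remark 1.* Like [6, Thm. 2], Theorem 1 is an existence statement. It does not address uniqueness, convergence to the fixed point, or how to start the scheme there.

## IV. A Discussion and Numerical Examples

Nothing in this section is used in the proof of Theorem 1.

### A. Comparison with the Original Argument

Besides requiring the explicit recursions, the argument in [6] leaves two points unverified.

The first concerns the domain. Brouwer's theorem is applied there on the box $|\lambda_i|\le\pi_i$, $0\le\rho^2\le1$. However, the recursions divide by the square root of $\pi_i^2-\lambda_i^2-\pi_ic_i^2$, and this quantity is negative when $|\lambda_i|$ is close to $\pi_i$. They thus do not define a self-map of the box. On $\mathcal A$ the same quantity equals $\pi_id_i\beta_i^2>0$.

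The second concerns the sign $\xi_k\triangleq\operatorname{sgn}(\rho_k)\operatorname{sgn}(\rho_{k-1})$. In [6] this sign is frozen and only $\rho_k^2$ is tracked. One must then show that the actual sign at the fixed point equals the frozen one, since otherwise $\lambda_{1,k}=-\lambda_{1,k-1}$. In our proof this is the inequality $r'>0$, which comes from the check at $r=0$.

### B. The Explicit Recursions

For completeness, we recover the recursions of [6, Thm. 1]. Let the state at time $k-1$ be any $\mathbf v\in\mathcal A$. Undoing the normalization in (4) gives the estimators [6, Eq. (8)], and $\alpha_{i,k}=\beta_i^2\alpha_{i,k-1}$ is [6, Eq. (10)].

Since $\Delta_i$ is uncorrelated with $Y_i$, we have $\mathbb E\{\Delta_iY_j\}=\mathbb E\{\Delta_i(Z_j-Z_i)\}=c_i(\pi_i-\kappa)/d_i$. By (3), this gives [6, Eq. (9)]:
$$\lambda_{1,k}=\xi_k\,b_2(|\rho_k|)\,\frac{c_2(\pi_2-\kappa)}{d_2\beta_2},\qquad \lambda_{2,k}=b_1(|\rho_k|)\,\frac{c_1(\pi_1-\kappa)}{d_1\beta_1}.\tag{8}$$

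For general $r$, the first identity in (6) becomes $\mathbb E\{U_jI_i\}=c_j-m_i/b_j$, and the second is unchanged. Hence
$$\operatorname{sgn}(\rho_{k-1})\,\beta_1\beta_2\,\rho_k=r+\frac{c_1m_1}{b_2d_1}+\frac{c_2m_2}{b_1d_2}-\frac{c_1c_2}{d_1d_2}\big[\pi_1+\pi_2-(1+a_1a_2)\kappa\big].\tag{9}$$
The triple of Theorem 1 is therefore also a fixed point of the algebraic recursions (8)–(9).

Multiplying (9) by $g\pi_1\pi_2d_1d_2$ gives [6, Eq. (11)], except for one coefficient. The factor that multiplies $\lambda_{1,k-1}^2\lambda_{2,k-1}^2$ comes out as $1+g^2+g|\rho_{k-1}|$, whereas Eq. (11a) of the arXiv version of [6] has $1+g^2+2g|\rho_{k-1}|$. We regard the latter as a misprint, and the first example below confirms our coefficient. Theorem 1 concerns the true correlation coefficient, which is how $\rho_k$ is defined in [6].

### C. Numerical Examples

Let $P=\sigma_1^2=\sigma_2^2=3$, $\rho_z=0$, $g=1$ and $\rho_{k-1}=\frac12$, so that $b_1=b_2=1$. The variables $W_1=\sqrt8\,(U_2-\frac12U_1)$ and $W_2=-\sqrt8\,(U_1-\frac12U_2)$ realize a point of $\mathcal A$. Here $I_i=\frac32U_i+Z_i$ and $\Delta_i=\frac17(4U_i-2Z_i)$, so $\rho_k=\frac27$. This agrees with (9), while the printed coefficient would give $\frac{15}{56}$.

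Next, let $P=2$, $\sigma_1^2=\sigma_2^2=1$, $\rho_z=0$ and $g=1$. Solving (8)–(9) numerically with $\rho_k=-\rho_{k-1}$ gives the fixed point $\rho\approx0.382$, $\lambda_2=-\lambda_1\approx0.470$. The exponent (7) is then $0.461$ bits per channel use, which matches the rate reported for this setting in [6, Sec. IV-B].

## References

[1] L. H. Ozarow and S. K. Leung-Yan-Cheong, "An achievable region and outer bound for the Gaussian broadcast channel with feedback," *IEEE Trans. Inf. Theory*, vol. 30, no. 4, pp. 667–671, Jul. 1984.

[2] J. P. M. Schalkwijk and T. Kailath, "A coding scheme for additive noise channels with feedback, Part I: No bandwidth constraint," *IEEE Trans. Inf. Theory*, vol. 12, no. 2, pp. 172–182, Apr. 1966.

[3] G. Kramer, "Feedback strategies for white Gaussian interference networks," *IEEE Trans. Inf. Theory*, vol. 48, no. 6, pp. 1423–1438, Jun. 2002.

[4] N. Elia, "When Bode meets Shannon: Control-oriented feedback communication schemes," *IEEE Trans. Automat. Control*, vol. 49, no. 9, pp. 1477–1488, Sep. 2004.

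[5] E. Ardestanizadeh, P. Minero, and M. Franceschetti, "LQG control approach to Gaussian broadcast channels with feedback," *IEEE Trans. Inf. Theory*, vol. 58, no. 8, pp. 5267–5278, Aug. 2012.

[6] Y. Murin, Y. Kaspi, and R. Dabora, "On the Ozarow-Leung scheme for the Gaussian broadcast channel with feedback," *IEEE Signal Process. Lett.*, vol. 22, no. 7, pp. 948–952, Jul. 2015. Theorem and equation numbers refer to arXiv:1412.6782.

[7] Y. Zhou and N. Devroye, "Learned codes for broadcast channels with feedback," arXiv:2411.04083, 2024.

[8] J. Malayter, Y. Zhou, N. Devroye, C.-C. Wang, C. Brinton, and D. J. Love, "Deep broadcast feedback codes," arXiv:2512.00608, 2025.

[9] B. R. Halpern and G. M. Bergman, "A fixed-point theorem for inward and outward maps," *Trans. Amer. Math. Soc.*, vol. 130, no. 2, pp. 353–358, 1968.

[10] L. E. J. Brouwer, "Über Abbildung von Mannigfaltigkeiten," *Math. Ann.*, vol. 71, pp. 97–115, 1911.
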